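# The cost of conjunction in Bayesian network specifications: Hidden arity and precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational Bayesian network specifications capture PP, so a Boolean combination of their threshold inferences can always be replaced by a single inference. We determine what this replacement costs in the arity of the unobserved random predicates. Suppose the given inferences use arity $k\ge1$. Then arity $k$ suffices for affine connectives such as negation and exclusive or. For every other connective, arity $2k$ suffices and, over a suitable input vocabulary of arity $2k$, is necessary. In particular, monadic PP is closed under complement but not under intersection, already on undirected graphs. More finely, if the posteriors stay at distance at least $2^{-O(N^j)}$ from $1/2$ on domains of size $N$, where $1\le j\le k$, then the worst-case arity of a non-affine connective is exactly $k+j$. For a universal quantifier over $\ell\geq1$ variables it is $k+j+\ell$ or $k+j+\ell+1$; we do not decide which. The lower bounds use no complexity assumptions, and they survive built-in relations and real-valued probabilities.

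*Keywords:* Bayesian networks; Finite model theory; Descriptive complexity; Arity; Threshold degree

## 1. Introduction

A relational Bayesian network specification describes a probabilistic model by independent random predicates and first-order definitions. Cozman and Mauá [7] use such specifications as acceptors: an input structure is entered as evidence, and it is accepted when a designated posterior exceeds $1/2$. They prove that the classes of structures accepted in this way are exactly the isomorphism-closed classes in PP.

Now PP is closed under intersection [4]. So, given two specifications, some third one accepts precisely when both do. It is not obtained by conjoining the two query events: independent events with posteriors $0.6$ and $0.6$ are jointly less probable than events with posteriors $0.9$ and $0.45$. How much larger must the third model be?

A natural measure of size is the largest arity of an unobserved random predicate, which we call the *hidden arity*. With hidden arity $k$, a model tosses $\Theta(N^k)$ unobserved coins on a domain of size $N$. In existential second-order logic the corresponding question is trivial, because conjunction preserves the arity of the quantified predicates. There the troublesome connective is negation [8].

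For Bayesian network specifications we find the reverse: negation is free, and *conjunction doubles the hidden arity*. The extra arguments pay for numerical precision. If the given posteriors are separated from $1/2$ within their first $O(N^j)$ bits, then in the worst case conjunction costs exactly $j$ extra arguments. As far as we know, the question has not been considered before.

Section 2 defines hidden arity and precision, and Section 3 translates inferences into counting. Section 4 reviews the circuit complexity we need and connects it to hidden arity. The main results are in Section 5, which treats Boolean connectives, and Section 6, which treats quantifiers. Section 7 relates them to earlier work and lists what remains open. A degree estimate used only in Section 6 is proved in Appendix A.

## 2. Specifications and their hidden arity

We follow [7]. A *relational Bayesian network specification*, or RELBN, has a finite relational vocabulary. Each predicate $r$ is either a *root*, with an assessment $\mathbb P(r)=\alpha$ for a rational $\alpha\in[0,1]$, or is defined from other predicates by a function-free first-order formula. Definitions are acyclic, and predicates of arity zero are allowed. On a finite nonempty domain, the groundings of the roots are independent and have the assessed probabilities. They determine all other groundings.

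Part of the vocabulary is the *input vocabulary*. An input structure $\mathfrak A$ supplies the domain, whose size we always call $N$, and the evidence $\mathbf E$ that fixes all groundings of input predicates. Two predicates $A$ and $B$ of arity zero are distinguished. The RELBN *accepts* $\mathfrak A$ when
$$\mathbb P(B,\mathbf E)>0\quad\text{and}\quad \mathbb P(A\mid B,\mathbf E)>1/2 .$$

**Definition 1.** A *hidden predicate* is a root that is not in the input vocabulary. A RELBN has *hidden arity* $k$ if its hidden predicates have arity at most $k$. It has *precision* $j$ if there is an integer $c\geq1$ such that every input satisfies
$$\mathbb P(B,\mathbf E)>0\quad\text{and}\quad |\mathbb P(A\mid B,\mathbf E)-1/2|\ \ge\ 2^{-cN^j}.$$
We write $\mathsf{BN}(k)$ for the family of classes accepted with hidden arity $k$, and $\mathsf{BN}(k,j)$ when precision $j$ is also required. □

Defined predicates may have any arity, and formulas may use any number of logical variables. The union of the $\mathsf{BN}(k)$ is PP [7, Theorem 2], so $\mathsf{BN}(1)$ deserves the name *monadic PP*. Precision $0$ means bounded error.

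Our lower bounds hold against a larger family, denoted by $\mathsf{BN}^*(k)$. Here assessments may be real numbers. Moreover, the domain is $\{1,\dots,N\}$, and definitions may use finitely many arbitrary *built-in relations* that depend only on $N$.

## 3. A bit of counting

A *$k$-count* is a function $Y(\mathfrak A,z)$ of a structure and a possibly empty tuple of elements, specified by a first-order formula $\phi(z)$ and a finite list of new predicates of arity at most $k$. Its value is the number of interpretations of the new predicates that satisfy $\phi(z)$ in $\mathfrak A$. A *$k$-gap* is a difference of two $k$-counts. These are versions of the functions in [21] and [10] that keep track of arity.

A sum of two $k$-counts is a $k$-count. To see this, add a predicate of arity zero that selects one summand, and require the predicates of the other summand to be empty. A product of two $k$-counts is a $k$-count too, by using disjoint lists of predicates.

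**Lemma 1.** *For each RELBN of hidden arity $k$ there are $k$-counts $Y,Z$ such that $\mathbb P(B,\mathbf E)>0$ exactly when $Y+Z>0$, and in that case*
$$\mathbb P(A\mid B,\mathbf E)=\frac{Y}{Y+Z}.$$
*Conversely, every pair of $k$-counts arises in this way. Both statements also hold when $A,B,Y,Z$ take a tuple of parameters.*

**Proof.** Substitute the definitions into $A$ and $B$. Two further conditions are first-order as well: that each defined input predicate agrees with its definition, and that each input root with assessment $0$ or $1$ is respectively empty or full. Hence there are first-order formulas $\phi_1,\phi_0$ over the input and hidden predicates such that
$$\mathbb P(A,B,\mathbf E)=\kappa\!\!\sum_{R:\,(\mathfrak A,R)\models\phi_1}\!\!w(R),\qquad 
\mathbb P(\neg A,B,\mathbf E)=\kappa\!\!\sum_{R:\,(\mathfrak A,R)\models\phi_0}\!\!w(R). \tag{1}$$
Here $R$ ranges over interpretations of the hidden predicates, and $w(R)$ is the prior probability of $R$. The factor $\kappa>0$ is contributed by the remaining input roots.

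Now replace a hidden predicate with assessment $a/b$ by finitely many predicates of the same arity, constrained to encode a number in $\{0,\dots,b-1\}$ at each tuple. Read the old predicate as "the number is less than $a$". The two sums in (1) become $k$-counts, up to a common positive factor.

For the converse, make the input predicates, the predicates of $Y$ and $Z$, and one selector of arity zero into roots with assessment $1/2$. Let $B$ be the formula that defines $Y+Z$, and let $A$ say that the selector chooses $Y$. Parameters can be carried through both constructions unchanged. □

Thus $\mathsf{BN}(k)$ consists of the classes $\{G>0\}$ where $G$ is a $k$-gap. Replacing $(Y,Z)$ by $(2Y,2Z+1)$ preserves the condition $Y>Z$ and makes the difference odd. As $k$-counts are at most $2^{O(N^k)}$, we obtain
$$\mathsf{BN}(k)=\mathsf{BN}(k,k). \tag{2}$$
Exchanging $Y$ and $Z$ shows that every $\mathsf{BN}(k,j)$ is closed under complement.

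**Example 1.** Let $Z$ count the sets of vertices of a graph that are closed under adjacency, and let $Y=3$. Then $Y>Z$ exactly when the graph is connected. So monadic PP contains connectivity, which monadic existential second-order logic cannot express [8]. It also contains that whole logic: let $Y$ count the witnesses, and take $Z=0$. □

**Lemma 2.** *The following hold.*

(a) *Integer constants and indicators of first-order formulas are $0$-gaps. Sums, differences and products of two $k$-gaps are $k$-gaps.*

(b) *The sum of a $k$-gap over all interpretations of a predicate of arity at most $k$ is a $k$-gap.*

(c) *On structures with a linear order $<$, if $G(z,x)$ is a $k$-gap and $x$ has length $\ell$, then $\prod_xG(z,x)$ is a $(k+\ell)$-gap.*

**Proof.** Part (a) follows from the same facts for counts. For (b), move the predicate into the list of new predicates.

For (c), use a selector $s$ to write $G=\sum_{R\models\phi}(-1)^{s}$, where $R$ includes $s$. Give every predicate in $R$ the additional arguments $x$, and require $\phi$ for all $x$. The interpretations that satisfy this requirement correspond to the terms of the expanded product. The sign of a term is determined by the parity of $\{x:s(x)\}$.

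Add an $\ell$-ary predicate constrained to hold the running parity of $s$ along the lexicographic order. This constraint is first-order and has exactly one solution. The value of the new predicate at the last tuple gives the sign. □

On an ordered domain, $\operatorname{rk}(i)\in\{0,\dots,N^j-1\}$ denotes the lexicographic rank of a $j$-tuple $i$. The function $2^{\operatorname{rk}(i)}$ is a $j$-count, because it counts the sets of tuples that precede $i$.

## 4. Some circuit complexity, and the degree of inferences

The *threshold degree* $\deg_\pm(H)$ of $H:\{0,1\}^n\to\{0,1\}$ is the least degree of a real polynomial that is positive exactly where $H=1$. By subtracting a small constant we can make the polynomial negative elsewhere. So $H$ and its negation have the same threshold degree.

We use three published results.

**Fact 1** (Sherstov [22]; an explicit version is [24, Theorem 1.4]). *There are halfspaces $h_n$ on $\{0,1\}^n$ such that $h_n(u)\wedge h_n(u')$ has threshold degree $\Omega(n)$.*

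**Fact 2** (Muroga, Toda and Takasu [17]). *Every halfspace on $\{0,1\}^n$ can be written as $w_0+\sum_iw_i(2u_i-1)>0$ with integers $|w_i|\le 2^{O(n\log n)}$.*

A *$p$-random restriction* leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit, independently across variables.

**Fact 3** (Håstad's multi-switching lemma [13], in the form introduced by Rossman [20]; see [12, Theorem 1.1]). *For each $d$ there is $c_d$ with the following property. Take an AND-OR formula of depth at most $d+1$ and size at most $S\ge2$, and any integer $t\ge1$. After a $p$-random restriction, its decision-tree depth is at least $t$ with probability at most $(p\,c_d\log^dS)^t$.*

Threshold degree does not by itself bound hidden arity, because constant-depth circuits can already have nearly maximal threshold degree [25]. We therefore conceal each variable in a long parity. Combining parities with restrictions is a familiar device in the study of threshold circuits [3,16]. What we need from Fact 3 is that it holds for arbitrarily large $t$, so that one restriction can serve all hidden configurations at once.

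**Lemma 3.** *Fix a specification of hidden arity $r$, possibly with built-in relations and real assessments, and fix a constant $c_0$. There is $c$ such that the following holds for all large $N$, all $n\le N^{c_0}$ and all $m\ge\sqrt N$.*

*Let $\mathfrak A(x)$ be input structures on $\{1,\dots,N\}$ indexed by $x=(x_1,\dots,x_n)\in(\{0,1\}^m)^n$. Suppose that each ground atom is a constant, a bit of $x$, or a negated bit of $x$. Suppose also that $\mathfrak A(x)$ is accepted exactly when $H(u_1,\dots,u_n)=1$, where $u_i$ is the parity of $x_i$. Then*
$$\deg_\pm(H)\le \frac{N^r\log^cN}{m}.$$

**Proof.** Expression (1) remains valid with built-in relations and real assessments. So $\mathfrak A(x)$ is accepted exactly when
$$\Delta(x)=\sum_Rw(R)\,\big(f_{R,1}(x)-f_{R,0}(x)\big)>0,$$
where $f_{R,e}(x)$ is the truth value of $\phi_e$ in $(\mathfrak A(x),R)$. There are at most $2^{CN^r}$ interpretations $R$, for some integer constant $C$. Grounding shows that each $f_{R,e}$ has an AND-OR formula of constant depth and polynomial size, with bounds that do not depend on $R$.

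Choose $p=1/\log^{O(1)}N$ so that the bound in Fact 3 is at most $2^{-t}$, and put $t=CN^r+3$. With probability at least $3/4$, a $p$-random restriction gives every $f_{R,e}$ a decision tree of depth less than $t$. By the Chernoff bound, with probability at least $1-ne^{-pm/8}=1-o(1)$ it leaves at least $pm/2$ free variables in every block $x_i$. Fix a restriction with both properties. The restricted $\Delta$ is a polynomial of degree less than $t$.

Let $q(u)$ be the average of the restricted $\Delta$ over all assignments whose block parities are $u$. Then $q(u)>0$ exactly when $H(u)=1$.

Expand the restricted $\Delta$ in Fourier characters. A character averages to zero unless, in each block, it contains all of the free variables or none of them. Otherwise it averages, up to sign, to the character of $u$ on the blocks that it contains. There are at most $2t/(pm)$ such blocks. Hence $\deg q\le 2t/(pm)$. □

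## 5. The cost of conjunction

Let $F:\{0,1\}^t\to\{0,1\}$, and let $\mathcal S_1,\dots,\mathcal S_t$ be classes over one vocabulary. We write $F(\mathcal S_1,\dots,\mathcal S_t)$ for the class of structures whose vector of memberships satisfies $F$. The connective $F$ is *affine* if it is an exclusive or of some of its arguments and a constant.

### 5.1. Combining inferences

The upper bound uses the polynomials of Beigel, Reingold and Spielman [4], which derive from Newman [18], in the manner of Fortnow and Reingold [11]. Our task is to account for arity.

**Theorem 1.** *Let $k\ge1$ and $0\le j\le k$, and let $\mathcal S_1,\dots,\mathcal S_t\in\mathsf{BN}(k,j)$. Then $F(\mathcal S_1,\dots,\mathcal S_t)\in\mathsf{BN}(k+j)$ for every $F$. If $F$ is affine, this class is in $\mathsf{BN}(k)$.*

**Proof.** Each $\mathcal S_i$ is $\{G_i>0\}$ for a $k$-gap $G_i$ that never vanishes. An affine combination is therefore given by the sign of $\pm\prod_{i\in I}G_i$ for some set $I$. This proves the last statement.

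For general $F$, suppose at first that the domain is ordered. Consider one of the classes, with counts $Y,Z$, and put $T=Y+Z$ and $G=Y-Z$. By the precision hypothesis, $2^{-cN^j}\le|G|/T\le1$. Define
$$\Pi^{1}=\prod_{e=0}^{cN^j-1}(T+2^eG)^2,\qquad \Pi^{0}=\prod_{e=0}^{cN^j-1}(T-2^eG)^2 .$$
Write $e=c\operatorname{rk}(i)+e'$, with $i$ a $j$-tuple and $0\le e'<c$. For given $i$, the product over $e'$ is a $k$-gap by Lemma 2(a). So $\Pi^1$ and $\Pi^0$ are $(k+j)$-gaps by Lemma 2(c).

For every $e$ we have $\big|T-2^e|G|\big|\le T+2^e|G|$. For some $e$ in the range we have $2^e|G|/T\in[1/2,1]$, and then the left side is at most a third of the right side. Thus, if $a\in\{0,1\}$ is the true membership bit,
$$\Pi^{a}>0\quad\text{and}\quad 0\le\Pi^{1-a}\le\Pi^{a}/9. \tag{3}$$

Construct $\Pi_i^0,\Pi_i^1$ in this way for each class $\mathcal S_i$, and set
$$\Gamma=\sum_{a\in\{0,1\}^t}(2F(a)-1)\prod_{i=1}^t(\Pi_i^{a_i})^t .$$
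This is a $(k+j)$-gap. Let $U>0$ be the absolute value of the term at the true membership vector. By (3), the absolute values of the other terms add up to at most $U((1+9^{-t})^t-1)<U$. Hence $\Gamma>0$ exactly on $F(\mathcal S_1,\dots,\mathcal S_t)$.

It remains to remove the order. If $j=0$, no order was used. If $j\ge1$, then $k+j\ge2$. Multiply $\Gamma$ by the indicator that a new binary predicate $<$ is a linear order, and sum over all interpretations of $<$. By Lemma 2(b), the result $N!\,\Gamma$ is a $(k+j)$-gap over the original vocabulary. □

### 5.2. A matching lower bound

We need a problem in which a single inference handles long parities and long numbers at no extra cost in arity.

**Example 2** (Parity elections). Fix $1\le j\le k$ and $a\ge1$. Take a linear order $<$, a predicate $W$ of arity $a+j$, and a predicate $X$ of arity $a+k$. The *voters* are the $a$-tuples $v$. Voter $v$ has weight $\sum_{i:W(v,i)}2^{\operatorname{rk}(i)}$, and votes yes when the row $\{y:X(v,y)\}$ has odd size.

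Let $Y_0$ and $Z_0$ be the total weights for yes and for no. Both are taken to be zero if $<$ is not a linear order. The election is *won* if $Y_0>Z_0$.

Both totals are $k$-counts. To count $Y_0$, use:

- unary predicates, constrained to be singletons, that name $v$ and $i$ with $W(v,i)$;
- a $j$-ary predicate that holds an arbitrary set of tuples preceding $i$;
- a $k$-ary predicate that holds the running parity of row $v$, and is required to end at "odd".

For $Z_0$, require "even" instead. Since $Y_0+Z_0\le N^a2^{N^j}$, the pair $(2Y_0,2Z_0+1)$ shows that the class of won elections is in $\mathsf{BN}(k,j)$.

Now let $w_0,\dots,w_n$ be integers, with $n<N^a$ and $|w_i|<2^{N^j}$. For $1\le i\le n$, give voter $i$ the weight $|w_i|$ and a row $x_i$ of $N^k$ variables, negating one entry if $w_i<0$. Give voter $0$ the weight $|w_0|$ and a constant row that matches the sign of $w_0$. Give all other voters weight zero. With $u_i$ the parity of $x_i$, we get
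$$Y_0-Z_0=w_0+\sum_{i=1}^nw_i(2u_i-1). \tag{4}$$
□

Here is the main result.

**Theorem 2.** *Let $1\le j\le k$, and let $F$ be a connective that is not affine. There are classes $\mathcal S_1,\dots,\mathcal S_t\in\mathsf{BN}(k,j)$, over a vocabulary of maximum arity $k+j$, such that*
$$F(\mathcal S_1,\dots,\mathcal S_t)\notin\mathsf{BN}^*(k+j-1).$$

**Proof.** Use the vocabulary $\{<,W,X,W',X'\}$, which describes two parity elections with $a=j$. Let $\mathcal S$ be the class where the first is won, and $\mathcal S'$ the class where the second is won. Both are in $\mathsf{BN}(k,j)$.

For large $N$, put $n=\lfloor N^{j-1/2}\rfloor$ and take the halfspace $h_n$ of Fact 1. By Fact 2, it has integer weights of absolute value less than $2^{N^j}$. Realize it in both elections by (4), on disjoint sets of variables. Membership in $\mathcal S\cap\mathcal S'$ is then the function $h_n(u)\wedge h_n(u')$ of $2n$ parities, each of length $m=N^k$.

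Suppose that $\mathcal S\cap\mathcal S'$ or its complement were in $\mathsf{BN}^*(k+j-1)$. Fact 1 and Lemma 3 would give
$$\Omega(N^{j-1/2})\ \le\ \frac{N^{k+j-1}\log^cN}{N^k}\ =\ N^{j-1}\log^cN,$$
which fails for large $N$.

Finally, write $F$ as a multilinear polynomial over the two-element field. Choose a monomial of least degree among those of degree at least two. Set the variables outside it to $0$, and set all but two of its variables to $1$. What remains has the form $(y+\alpha)(y'+\beta)+\gamma$.

The family $\mathsf{BN}(k,j)$ contains the empty class and is closed under complement. So we can choose the $\mathcal S_i$ among the two constant classes, $\mathcal S$, $\mathcal S'$ and their complements in such a way that $F(\mathcal S_1,\dots,\mathcal S_t)$ is $\mathcal S\cap\mathcal S'$ or its complement. □

Taking $j=k$ and using (2), we obtain a dichotomy.

**Corollary 1.** *Let $k\ge1$. An affine connective maps $\mathsf{BN}(k)$ into itself. Every other connective maps $\mathsf{BN}(k)$ into $\mathsf{BN}(2k)$, and over a suitable vocabulary of arity $2k$ it does not map it into $\mathsf{BN}(2k-1)$.*

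### 5.3. Moving to graphs

For $k=1$, a single symmetric relation is enough.

**Theorem 3.** *There are two classes of finite simple undirected graphs in $\mathsf{BN}(1)$ whose intersection is not in $\mathsf{BN}^*(1)$. Hence monadic PP on graphs is closed under complement and symmetric difference, but not under intersection or union.*

**Proof.** For $k=j=1$, the structures in the proof of Theorem 2 have five binary relations. Assign to each relation $R$ its own pair $s<s'$ from $\{1,2,3,4\}$. Encode a structure as a graph as follows.

- Take five copies $v^0,\dots,v^4$ of each element $v$, and join $v^0$ to the other four.
- Join $v^s$ to $w^{s'}$ when $R(v,w)$ holds, for the relation $R$ assigned to $(s,s')$.
- For each $s\in\{0,\dots,4\}$, add a vertex adjacent to all the $v^s$ and to $s+1$ new leaves.

The graph has $5N+20$ vertices. Each of its edge indicators is a constant or a ground atom of the structure.

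Decoding is first-order. In any graph, let $V_s$ consist of the vertices of degree at least two that are adjacent to a vertex with exactly $s+1$ neighbors of degree one. For $v,w\in V_0$, let $R(v,w)$ mean that some neighbor of $v$ in $V_s$ is adjacent to some neighbor of $w$ in $V_{s'}$. On an encoding, this recovers the original structure.

Evaluate the counts of the two elections in the decoded structure, with their unary predicates required to be empty outside $V_0$. This gives two classes of graphs in $\mathsf{BN}(1)$.

Suppose their intersection were in $\mathsf{BN}^*(1)$. Apply Lemma 3, with domain size $5N+20$ and $m=N$, to the encodings of the structures used in Theorem 2. It bounds the threshold degree of $h_n(u)\wedge h_n(u')$ by $\log^{O(1)}N$, where $n=\lfloor\sqrt N\rfloor$. This contradicts Fact 1.

The closure statements follow from Theorem 1, and the statement about union follows by complementation. □

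### 5.4. A comment

These results separate two decision tasks that look alike.

The first is to decide whether a posterior lies in a fixed rational interval $(\alpha,\beta]$, where $0\le\alpha<\beta\le1$. This is the exclusive or of the tests $(1-\alpha)Y>\alpha Z$ and $(1-\beta)Y>\beta Z$. So it needs no increase in hidden arity.

The second is to decide whether the first of three exclusive hypotheses is strictly the most probable. Let $(Y,Z)$ and $(Y',Z')$ be the normalized counts of the two elections in Theorem 2, with $j=k$. The construction in Lemma 1, with a three-way selector, gives a RELBN of hidden arity $k$ with three hypotheses whose posteriors are proportional to
$$Y+Y',\qquad Z+Y',\qquad Y+Z'.$$
The first hypothesis is strictly the most probable exactly on $\mathcal S\cap\mathcal S'$. Thus a classifier with three classes can make a one-against-the-rest decision that no classifier with two classes reproduces below twice the hidden arity.

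## 6. Quantifying over inferences

If $A$ and $B$ have arity $\ell$, a RELBN defines an $\ell$-ary *threshold query*
$$Q(\mathfrak A)=\{z:\mathbb P(A(z)\mid B(z),\mathbf E)>1/2\}.$$
Precision is defined as before, uniformly in $z$. A sentence such as $\forall z:Q(z)$ now combines $N^\ell$ inferences.

**Theorem 4.** *Let $1\le j\le k$ and $\ell\ge1$.*

(a) *Let $Q$ be an $\ell$-ary threshold query of hidden arity $k$ and precision $j$. Every class defined by a first-order sentence over $Q$ and the input predicates is in $\mathsf{BN}(k+j+\ell+1)$.*

(b) *For some such $Q$, over a vocabulary that depends on $k,j,\ell$, the class defined by $\forall z:Q(z)$ is not in $\mathsf{BN}^*(k+j+\ell-1)$.*

Part (b) needs a counterpart of Fact 1 for many halfspaces, which we prove in Appendix A.

**Lemma 4.** *There is a constant $C$ such that the following holds for all integers $L\ge2$ and $b\geq1$ with $b\ge C\log(Lb)$. Some halfspace on $n=3Lb^2+Lb+1$ variables can be written as in Fact 2 with integers $|w_i|\le(n+2)2^{3b}$, and the conjunction of $L$ copies of it, on disjoint variables, has threshold degree at least $Lb/(C\log(Lb))$.*

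**Proof of Theorem 4.** For (a), let $\psi$ be the sentence. Assume an order, and form $\Pi^0(z)$ and $\Pi^1(z)$ as in Theorem 1. With $Q'$ ranging over all $\ell$-ary relations, and with brackets denoting indicators, put
$$\Gamma=\sum_{Q'}\big(2[\psi(Q')]-1\big)\prod_z\Big([Q'(z)]\,\Pi^1(z)+[\neg Q'(z)]\,\Pi^0(z)\Big)^{\ell N}.$$
Raising to the power $N$ is a product over one dummy variable. So Lemma 2 shows that $\Gamma$ is a $(k+j+\ell+1)$-gap.

By (3), the terms with $Q'\neq Q(\mathfrak A)$ have total absolute value at most $(1+9^{-\ell N})^{N^\ell}-1$ times that of the correct term. This factor is less than $1$, because $9^{\ell N}\ge2N^\ell$. Hence $\Gamma>0$ exactly when $\psi$ holds. Remove the order as before.

For (b), take parity elections with $a=\ell+2j$, and give $W$ and $X$ an additional $\ell$-tuple of arguments $z$. Let $Q(z)$ say that election $z$ is won. By Example 2 and Lemma 1, this is a threshold query of hidden arity $k$ and precision $j$.

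Apply Lemma 4 with $L=N^\ell$ and $b=\lfloor N^j/4\rfloor$. For large $N$ we have $n<N^a$ and $|w_i|<2^{N^j}$. So (4) realizes the $L$ copies of the halfspace in the $L$ elections. If hidden arity $r$ suffices for $\forall z:Q(z)$, Lemma 3 gives
$$\Omega(N^{j+\ell}/\log N)\le N^{r-k}\log^cN .$$
Hence $r\ge k+j+\ell$. □

The two bounds differ by one. In the proof of (a), an exponent $O(\log N)$ would do in place of $\ell N$, but a logarithmic factor already takes up a whole argument. Lemma 3 cannot detect such factors.

## 7. Conclusion: what does a connective cost?

We have found the exact worst-case cost of every Boolean connective in hidden arity. Affine connectives cost nothing. All others cost the precision of the inferences that they combine, which can be as large as the hidden arity itself.

Two lines of earlier work are closest to these results. In logic, Fagin [8] separated monadic existential second-order logic from its complement, and Ajtai [1] proved arity lower bounds for existential second-order logic over growing vocabularies. Logics with second-order majority quantifiers [14,15] have the Boolean connectives built in. Quantitative second-order logic [2] describes counting functions through sums and products much like those of Lemma 2. Our results concern what can be done with one final comparison at a given arity.

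In complexity theory, the cost of intersection has been studied for polynomials [19,22,24] and for unbounded-error communication [6], where Bun and Juvekar [5] recently proved that the polylogarithmic class is not closed under intersection. Those bounds do not apply directly to specifications, whose first-order part can by itself have large threshold degree and large sign-rank [25]. Theorem 2 multiplies Sherstov's bound by the length of a parity that is free for a single inference. This product matches the upper bound.

Two questions remain. One is the missing unit in Theorem 4. The other is whether conjunction still doubles the hidden arity on a fixed vocabulary, such as graphs, when $k\ge2$. The analogous arity question for existential second-order logic goes back to Fagin [9]. Our method cannot answer it. Lemma 3 applies to arbitrary real combinations of $2^{O(N^r)}$ constant-depth formulas, and every class over a vocabulary of arity $r$ is the sign of such a combination.

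## Appendix A. The degree of a conjunction of many halfspaces

We prove Lemma 4. Threshold degree bounds for conjunctions of unbounded width were developed by Sherstov [23] through dual polynomials. Here we give a direct argument for the estimate that we need, without optimizing its logarithmic factor.

We use two classical inequalities for a real polynomial $f$ of degree at most $D$.

- *Markov's inequality:* on an interval $J$, we have $\max_J|f'|\le(2D^2/|J|)\max_J|f|$.
- *Chebyshev's bound:* for $|x|\ge1$, we have $|f(x)|\le(2|x|)^D\max_{[-1,1]}|f|$.

**Lemma 5.** *There is a constant $C$ such that the following holds for all integers $L\ge2$ and $b\geq1$ with $b\ge C\log(Lb)$. Let $p(y_1,\dots,y_L)$ be a real polynomial. Suppose that, at integer points with $1\le|y_i|\le2^{3b}$ for all $i$, it is positive exactly when all $y_i$ are positive. Then its total degree $D$ is at least $Lb/(C\log(Lb))$.*

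**Proof.** Put $M=Lb$. We may assume $1\le D\le M$. Set
$$K=M^{64},\qquad s=\ln K,\qquad \Theta=b\ln2 .$$
For $C$ large enough, $\Theta\ge3s$ and $8M^42^{-b}\le\ln2$. On the box $\mathcal B=[2^b,2^{3b}]^L$, define
$$\theta_i(y)=\ln y_i-2\Theta\in[-\Theta,\Theta],\qquad \omega(y)=\exp\Big(\sum_i\frac{\theta_i(y)^2}{4s}\Big).$$
We examine $p$ near a point where $|p|/\omega$ is almost maximal.

*Step 1: an integer point that is almost a maximizer.* Let $y^*$ maximize $|p|/\omega$ on $\mathcal B$, and put $\mu=|p(y^*)|>0$. Take a subcube of $\mathcal B$ that contains $y^*$, has integer corners, and has side $8M^3$.

On this subcube, $\ln\omega$ varies by at most $Lb\cdot8M^32^{-b}\le\ln2$. Therefore $|p|\le2\mu$ there, and Markov's inequality bounds each partial derivative of $p$ by $\mu/(2L)$. Rounding $y^*$ to a nearest integer point $y^\circ$ changes $p$ by at most $\mu/4$. As $p(y^\circ)>0$, we obtain
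$$|p(y)|\le3\,p(y^\circ)\,\omega(y)/\omega(y^\circ)\qquad\text{for all }y\in\mathcal B .$$

Put $a_i=\theta_i(y^\circ)/(2s)$. If $y\in\mathcal B$ has coordinates $y_i=y_i^\circ e^{\delta_i}$ with $|\delta_i|\le s$, then
$$|p(y)|\le3\,p(y^\circ)\exp\Big(\sum_i\big(a_i\delta_i+|\delta_i|/4\big)\Big). \tag{5}$$

*Step 2: a claim about one variable.* Write $\hat t=\max(t,1/t)$. Let $f$ be a real Laurent polynomial with exponents in $[-2M,2M]$, and suppose that $|f(t)|\le\eta\,\hat t^{\,3/4}$ on $[1/K,K]$. We claim that
$$|f(-1)-f(1)|\le\eta/100. \tag{6}$$

Indeed, $f(t)+f(1/t)=g(t+1/t)$ for a polynomial $g$ of degree at most $2M$, and $|g|\le2\eta K^{3/4}$ on $[2,K]$. Repeated use of Markov's inequality gives
$$|g^{(i)}(2)|\le2\eta K^{3/4}\Big(\frac{8M^2}{K-2}\Big)^i .$$
Taylor's formula at $2$ now yields
$$|f(-1)-f(1)|=\tfrac12|g(-2)-g(2)|\le\eta K^{3/4}\big(e^{32M^2/(K-2)}-1\big)\le128\,\eta M^2K^{-1/4}.$$
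The last expression equals $128\,\eta M^{-14}$, which is at most $\eta/128$. This proves (6).

*Step 3: at most one coordinate is far from the boundary.* Suppose that two coordinates, say the first two, satisfy $|\theta_i(y^\circ)|\le\Theta-s$. Let $n_i$ be an integer nearest to $a_i$, and put
$$R(t_1,t_2)=\frac{p(t_1y_1^\circ,\,t_2y_2^\circ,\,y_3^\circ,\dots,y_L^\circ)}{p(y^\circ)\,t_1^{n_1}t_2^{n_2}} .$$
This Laurent polynomial has exponents in $[-2M,2M]$ in each variable, and $R(1,1)=1$. By (5), we have $|R|\le3(\hat t_1\hat t_2)^{3/4}$ on $[1/K,K]^2$.

Applying (6) in the first variable gives
$$|R(-1,t_2)-R(1,t_2)|\le0.03\,\hat t_2^{\,3/4}\qquad\text{for }t_2\in[1/K,K].$$
Hence $R(-1,1)\ge0.97$ and $|R(-1,t_2)|\le4\,\hat t_2^{\,3/4}$. Applying (6) in the second variable gives $R(1,-1)\ge0.97$ and $R(-1,-1)\ge0.93$.

So the four values $R(\pm1,\pm1)$ are positive. The four corresponding values of $t_1^{n_1}t_2^{n_2}$ have product $1$. Therefore the four corresponding values of $p$ have a positive product. But by hypothesis one of them is positive and the other three are nonpositive. This is a contradiction.

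*Step 4: the degree is large.* By Step 3, there is a set $I$ of at least $(L-1)/2\ge L/4$ coordinates such that either $\theta_i(y^\circ)>\Theta-s$ for all $i\in I$, or $\theta_i(y^\circ)<-(\Theta-s)$ for all $i\in I$. For these coordinates,
$$|a_i|-1/4\ \ge\ \alpha,\qquad\text{where }\alpha=\Theta/(4s).$$

Let $q(t)$ be the value of $p/p(y^\circ)$ at the point obtained from $y^\circ$ by multiplying the coordinates in $I$ by $t$. Then $\deg q\le D$ and $q(1)=1$. By (5), we have $|q|\le3\cdot2^{-\alpha|I|}$ on $[1/4,1/2]$ in the first case, and on $[2,4]$ in the second.

Rescaling the interval to $[-1,1]$ sends $t=1$ to $5$ or to $-2$. So Chebyshev's bound gives $1\le3\cdot2^{-\alpha|I|}\,10^D$. Thus
$$D\ \ge\ \frac{\alpha|I|}{5}\ \ge\ \frac{L\Theta}{80s}\ =\ \Omega\Big(\frac{Lb}{\log(Lb)}\Big).\qquad\square$$

To pass from Lemma 5 to halfspaces we follow Sherstov's reduction to a single variable [22,24]. As the number of variables matters little to us, additive secret sharing can replace his moment-matching construction.

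**Proof of Lemma 4.** Put $d=Lb$ and $P=2^{3b}$. Use $3bd$ bits to write $d$ *shares* $s_1,\dots,s_d\in\{0,\dots,P-1\}$ in binary, and take $d+1$ further bits $v_0,\dots,v_d$. The halfspace is $\Lambda>0$, where
$$\Lambda=\sum_{i=1}^ds_i-P\Big(\sum_{i=0}^dv_i-1\Big).$$
It has the stated number $n$ of variables. Writing $2\Lambda$ in the form of Fact 2 gives the stated bound on the weights.

For an integer $y$ with $|y|\le P$, define a distribution $\nu_y$ supported on $\{\Lambda=y\}$. Choose the shares uniformly subject to $\sum_is_i\equiv y\pmod P$. Then choose $v$ uniformly among the strings of Hamming weight
$$\lambda=1+\Big(\sum_is_i-y\Big)\Big/P\ \in\ \{0,\dots,d+1\}.$$

Consider a multilinear monomial of degree $e<d$. Given the shares, the expectation of a product of $e'$ distinct bits of $v$ is a polynomial of degree $e'$ in $\lambda$. So the conditional expectation of our monomial is a polynomial of total degree at most $e$ in $y$ and the bits of the shares. Each term of that polynomial involves fewer than $d$ shares. Any $d-1$ shares are independent and uniform, whatever the value of $y$. Hence the expectation of the monomial under $\nu_y$ is a polynomial of degree at most $e$ in $y$.

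Now take a multilinear polynomial of degree $D$ that is positive exactly on the conjunction of $L$ copies of the halfspace. If $D\ge d$, we are done. Otherwise, average it under $\nu_{y_1}\times\dots\times\nu_{y_L}$. By independence, the result is a polynomial of total degree at most $D$ in $y_1,\dots,y_L$. It satisfies the hypothesis of Lemma 5, and the bound follows. □

## References

[1] M. Ajtai, $\Sigma^1_1$-formulae on finite structures, Ann. Pure Appl. Log. 24 (1983) 1–48.

[2] M. Arenas, M. Muñoz, C. Riveros, Descriptive complexity for counting complexity classes, Log. Methods Comput. Sci. 16 (1) (2020) 9:1–9:42.

[3] J. Aspnes, R. Beigel, M. Furst, S. Rudich, The expressive power of voting polynomials, Combinatorica 14 (1994) 135–148.

[4] R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, J. Comput. Syst. Sci. 50 (1995) 191–202.

[5] M. Bun, M. Juvekar, UPP$^{\mathrm{cc}}$ is not closed under intersection, arXiv:2610.37634, 2026.

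[6] M. Bun, N.S. Mande, J. Thaler, Sign-rank can increase under intersection, arXiv:1903.00544, 2019.

[7] F.G. Cozman, D.D. Mauá, The finite model theory of Bayesian network specifications: descriptive complexity and zero/one laws, Int. J. Approx. Reason. 110 (2019) 107–126.

[8] R. Fagin, Monadic generalized spectra, Z. Math. Log. Grundl. Math. 21 (1975) 89–96.

[9] R. Fagin, A spectrum hierarchy, Z. Math. Log. Grundl. Math. 21 (1975) 123–134.

[10] S. Fenner, L. Fortnow, S. Kurtz, Gap-definable counting classes, J. Comput. Syst. Sci. 48 (1994) 116–148.

[11] L. Fortnow, N. Reingold, PP is closed under truth-table reductions, Inf. Comput. 124 (1996) 1–6.

[12] P. Harsha, T. Molli, A. Shankar, Criticality of AC$^0$-formulae, in: Computational Complexity Conference, 2023; arXiv:2212.08397.

[13] J. Håstad, On the correlation of parity and small-depth circuits, SIAM J. Comput. 43 (2014) 1699–1708.

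[14] J. Kontinen, A logical characterization of the counting hierarchy, ACM Trans. Comput. Log. 10 (1) (2009).

[15] J. Kontinen, H. Niemistö, Extensions of MSO and the monadic counting hierarchy, Inf. Comput. 209 (2011) 1–19.

[16] M. Krause, P. Pudlák, On the computational power of depth-2 circuits with threshold and modulo gates, Theor. Comput. Sci. 174 (1997) 137–156.

[17] S. Muroga, I. Toda, S. Takasu, Theory of majority decision elements, J. Franklin Inst. 271 (1961) 376–418.

[18] D.J. Newman, Rational approximation to $|x|$, Mich. Math. J. 11 (1964) 11–14.

[19] R. O'Donnell, R.A. Servedio, New degree bounds for polynomial threshold functions, Combinatorica 30 (2010) 327–358.

[20] B. Rossman, Criticality of regular formulas, in: Computational Complexity Conference, 2019.

[21] S. Saluja, K.V. Subrahmanyam, M.N. Thakur, Descriptive complexity of #P functions, J. Comput. Syst. Sci. 50 (1995) 493–505.

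[22] A.A. Sherstov, Optimal bounds for sign-representing the intersection of two halfspaces by polynomials, Combinatorica 33 (2013) 73–96.

[23] A.A. Sherstov, Breaking the Minsky–Papert barrier for constant-depth circuits, SIAM J. Comput. 47 (2018) 1809–1857.

[24] A.A. Sherstov, The hardest halfspace, Comput. Complex. 30 (2021); arXiv:1902.01765.

[25] A.A. Sherstov, P. Wu, Near-optimal lower bounds on the threshold degree and sign-rank of AC$^0$, in: ACM Symposium on Theory of Computing, 2019; arXiv:1901.00988.
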